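# Sensitivity of Optimal Control-Approximation Problems with Powers of Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every state variable of a control-approximation problem is moved by at most $\delta$, how far can the $n$ optimal control variables move? This question is studied for strictly convex powers of gauges. The bounds are independent of the weights and of the number and position of the states. In Hilbert spaces, with isometric operators, linear terms and a convex constraint on each control, a best possible bound is obtained. For the power $\alpha>1$ of the Hilbert norm in dimension at least two it equals $\big(\alpha/(2\sqrt{\alpha-1})\big)^n\delta$.

For unconstrained Euclidean multifacility location problems with a common exponent $\alpha$, in dimension at least two, the best constant is computed for every interaction tree. For the worst tree it grows at most polynomially in $n$ if $4-2\sqrt2\le\alpha\le4+2\sqrt2$, and exponentially otherwise.

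Finally, location problems with arbitrary interaction graphs and any family of strictly convex powers of gauges in $\mathbb R^d$ are considered. The best constant is bounded in $n$ if the family splits into functions of single coordinates in a common basis. Otherwise it grows at least exponentially.

**Keywords:** Control-approximation problems, location problems, gauges, sensitivity, Lipschitz constants

**AMS subject classification:** Primary 90 C 31, 90 B 85, secondary 49 K 40, 90 C 25

## 1. Introduction

This paper deals with the control-approximation problems of Wanka and Krallert [14]. In these problems $n$ controls $x_1,\dots,x_n$ are fitted to $m$ states $a_1,\dots,a_m$ and to each other, and every deviation is charged with a power of a gauge. Duality and optimality conditions are the subject of [14]. Here the states are regarded as data, and it is asked how an error in them is passed on to the optimal controls.

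For location problems the answer is classical in two cases. With squared Euclidean distances each optimal control is a fixed convex combination of the states. On the real line a comparison principle holds (cf. [8, 11]). In both cases no control moves farther than the states do.

At the ends of the range of exponents even one facility is unstable in the Euclidean plane. For the median this is discussed in [3], and for the centre in [2]. The closest earlier work is that of Sheffield and Smart [13] on vector-valued Lipschitz extensions on graphs, which corresponds to the exponent $\infty$. They construct a small network that amplifies perturbations of the boundary data, and they join such amplifiers in a chain. This chaining idea is used below. Recently, Lipschitz constants for the objective and the optimal value of generalized multi-source Weber problems have been given in [7, 10]. For the optimal locations of interacting facilities with exponents $1<\alpha<\infty$, the best constants do not seem to have been determined.

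Some of the tools come from other fields. The angle condition of Section 3 is known as $\delta$-monotonicity [9], and for linear operators it is measured by the operator angle [6]. Trees are reduced by series and parallel addition of operators [1]. An electrical counterpart of the amplification is the fact that passive RC networks can have a voltage gain greater than one [5].

The aim is to find the best constants and the gauges for which they stay bounded as $n$ grows. The problem is stated in Section 2. In Section 3 an angle is assigned to each power of a gauge, and Section 4 provides a method for constructing extremal problems. Section 5 contains the results: a sharp bound with constraints and isometric operators (Theorem 1), the exact constants for Euclidean location problems on trees (Theorems 2 and 3), and the behaviour on general graphs (Theorems 4 and 5). A summary follows in Section 6.

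The following notation is used. $H$ is a real Hilbert space with norm $|\cdot|$, and $\angle(h,f)\in[0,\pi]$ is the angle between non-zero vectors. Angles satisfy the triangle inequality, and
$$\angle(g,h)\le\arcsin\frac{|h-g|}{|g|}\qquad\text{if }|h-g|<|g|. \tag{1.1}$$
The plane is identified with $\mathbb C$. The subdifferential of $\varphi$ is $\partial\varphi$. For standard facts on convex functions see [4, 12].

## 2. The control-approximation problem

A *gauge* $\gamma$ is here the Minkowski functional of a closed, bounded, convex neighbourhood of $0$ in $H$. It need not be symmetric or smooth. A *cost* is a strictly convex function $\varphi=\gamma^\alpha$ with $\alpha>1$. For given states $a=(a_1,\dots,a_m)\in H^m$ the problem is
$$\min_{x\in C_1\times\dots\times C_n}\Phi(x,a) \tag{P}$$
with
$$\Phi(x,a)=\sum_{i,j}\lambda_{ij}\,\varphi_{ij}(S_{ji}x_j-a_i)+\sum_{l<j}\tilde\lambda_{lj}\,\tilde\varphi_{lj}(T_{lj}x_l-x_j)+\sum_j\langle b_j,x_j\rangle .$$
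The assumptions are these:

- $\varphi_{ij}$ and $\tilde\varphi_{lj}$ are costs, $\lambda_{ij},\tilde\lambda_{lj}\ge0$, and $b_j\in H$.
- $S_{ji}$ and $T_{lj}$ are linear isometries of $H$.
- $C_j\subseteq H$ is non-empty, closed and convex.
- Every control is joined to some state by a path in the *network*. This is the graph whose vertices are the controls and the states, with one edge for each term of positive weight.

The subgraph on the controls is the *interaction graph*. The term of an edge $e$, including its weight, is written $\varphi_e(r_e(x,a))$, where $r_e$ is linear in $(x,a)$. The assumptions give $\sum_e|r_e(x,0)|\ge\max_j|x_j|$. Hence $\Phi(\cdot,a)$ is continuous, strictly convex and coercive, and (P) has a unique solution $x=x(a)$. By the sum and chain rules for continuous convex functions, there are dual variables $p_e\in\partial\varphi_e(r_e(x,a))$ with
$$\sum_e\langle p_e,r_e(y-x,0)\rangle+\sum_j\langle b_j,y_j-x_j\rangle\ge0\qquad\text{for all admissible }y. \tag{2.1}$$

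Two data vectors $a$ and $a'$ will always be compared. The *displacement* $u_w$ of a vertex $w$ is $a_i'-a_i$ for a state and $x_j(a')-x_j(a)$ for a control. Further, $\delta=\max_i|a_i'-a_i|$.

With identity operators, and without constraints and linear terms, (P) becomes the *location problem*
$$\min_{x\in H^n}\ \sum_{i,j}\lambda_{ij}\,\varphi_{ij}(x_j-a_i)+\sum_{l<j}\tilde\lambda_{lj}\,\tilde\varphi_{lj}(x_l-x_j). \tag{L}$$
If all costs are equal to $|\cdot|^\alpha$, it is denoted by $(\mathrm L_\alpha)$.

## 3. Gauges and their angles

A pair $(h,f)$ with $h\ne0$ is an *increment* of a cost $\varphi$ if
$$f=p'-p\qquad\text{with }p\in\partial\varphi(\xi),\ p'\in\partial\varphi(\xi+h)\text{ for some }\xi\in H.$$
Strict convexity gives $\langle f,h\rangle>0$. Put
$$\theta(\varphi)=\sup\angle(h,f)\in[0,\tfrac\pi2],\qquad K(\varphi)=\frac1{\cos\theta(\varphi)}\in[1,\infty],$$
where the supremum is taken over all increments. These numbers do not change if $\varphi$ is multiplied by a positive weight. On the real line $K(\varphi)=1$.

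If $(h,f)$ is an increment, then so are $(-h,-f)$ and $(th,t^{\alpha-1}f)$ for $t>0$. Hence $(th,t'f)$ is an increment of a positive multiple of $\varphi$ for all $t,t'>0$.

For $\alpha>1$ let $\kappa=\max\{\alpha-1,1/(\alpha-1)\}$. Let $\mathcal A$ be the class of self-adjoint operators $A$ with $\mu I\le A\le\kappa\mu I$ for some $\mu>0$. This class is closed under sums and inverses. Define $K_\alpha$ and $\theta_\alpha\in[0,\pi/2)$ by
$$K_\alpha=\frac1{\cos\theta_\alpha}=\frac{1+\kappa}{2\sqrt\kappa}=\frac{\alpha}{2\sqrt{\alpha-1}}.$$
The next lemma is essentially known (cf. [6, 9]).

**Lemma 1.** *Let $\varphi=|\cdot|^\alpha$ and $\dim H\ge2$.*

(a) *Every increment of $\varphi$ has the form $(h,Ah)$ with $A\in\mathcal A$.*

(b) *$\angle(h,Ah)\le\theta_\alpha$ for all $A\in\mathcal A$ and $h\neq0$, and $\theta(\varphi)=\theta_\alpha$.*

(c) *In the plane, every pair $(h,f)$ of non-zero vectors with $\angle(h,f)<\theta_\alpha$ is an increment of a positive multiple of $\varphi$.*

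**Proof.** At $\xi\ne0$ the Hessian of $\varphi$ is multiplication by $\alpha(\alpha-1)|\xi|^{\alpha-2}$ on $\mathbb R\xi$ and by $\alpha|\xi|^{\alpha-2}$ on $\xi^\perp$. So it belongs to $\mathcal A$. Since $\alpha>1$, it is integrable along every non-degenerate segment, and (a) follows.

From $(A-\mu I)(\kappa\mu I-A)\ge0$ one obtains the Kantorovich inequality
$$(1+\kappa)\mu\langle Ah,h\rangle\ge|Ah|^2+\kappa\mu^2|h|^2\ge2\sqrt\kappa\,\mu\,|Ah|\,|h|.$$
If $A$ is a Hessian, the first inequality is an equality, and so is the second for a suitable $h$. Small increments in this direction complete the proof of (b).

For fixed $h$ in the plane, $\angle(h,\nabla\varphi(\xi+h)-\nabla\varphi(\xi))$ is continuous in $\xi$ and vanishes at $\xi=0$. By rotation and scaling its supremum is $\theta_\alpha$. So it takes every value in $[0,\theta_\alpha)$. Reflection in $\mathbb Rh$ gives both orientations, and (c) follows. ∎

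## 4. Cascades

In this section $H=\mathbb R^d$. Let the controls be divided into blocks of consecutive indices. The blocks are placed one after another, beginning with the highest indices. Each block minimizes, under its constraints, the sum of the terms which contain one of its controls and no control of a later block. The controls already placed act as states.

Since $T_{lj}x_l-x_j$ has the same form as $S_{ji}x_j-a_i$, each block solves a problem of type (P). It is required to satisfy the assumptions of Section 2. This procedure, carried out for both $a$ and $a'$, is called a *cascade*.

**Lemma 2.** *Given a cascade and $\varepsilon>0$, the terms of each block can be multiplied by a positive factor so that the solutions $x(a)$ and $x(a')$ of* (P) *lie within $\varepsilon$ of the positions produced by the cascade.*

**Proof.** Use induction on the number of blocks. Let $F(x)$ be the objective of the first block and $x^\circ$ its minimizer for one of the two data vectors. Regard the first block as states and choose the factors of the other blocks by the induction hypothesis, with accuracy $\varepsilon/2$. Let $G(x,y)$ be the resulting sum of their terms, and let $y^\circ$ minimize $G(x^\circ,\cdot)$.

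Consider the admissible points at distance $\varepsilon/2$ from $(x^\circ,y^\circ)$. On the compact subset where $G\le G(x^\circ,y^\circ)$ one has $x\ne x^\circ$, so $F-F(x^\circ)$ has a positive lower bound there. Hence, for all small $t>0$, the function $F+tG$ is larger at all the points considered than at $(x^\circ,y^\circ)$. By convexity its minimizer lies within $\varepsilon/2$ of $(x^\circ,y^\circ)$. A sufficiently small $t$ serves both data vectors. ∎

**Lemma 3.** *Let* (P) *have identity operators and no constraints, and let $\varphi$ be any cost. The linear terms can be replaced by terms $\lambda\varphi(x_j-\bar a)$, with additional states $\bar a$ of displacement $0$, so that $x(a)$ and $x(a')$ change arbitrarily little.*

**Proof.** The points of differentiability of $\varphi$ are dense, the gradients are locally bounded, and $\langle\nabla\varphi(\xi),\xi\rangle\ge\varphi(\xi)$. So for each $v\ne0$ some gradient has a positive scalar product with $v$. The convex cone generated by the gradients is therefore $\mathbb R^d$, and each $b_j$ is a non-negative combination of vectors $\nabla\varphi(\xi)$. For such a point $\xi$,
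$$t^{1-\alpha}\big[\varphi(x+t\xi)-\varphi(t\xi)\big]=t\big[\varphi(\xi+x/t)-\varphi(\xi)\big]\longrightarrow\langle\nabla\varphi(\xi),x\rangle\qquad(t\to\infty)$$
uniformly on bounded sets. Take $\bar a=-t\xi$. Up to constants, the new convex objectives converge locally uniformly to the old one, which has a unique minimizer. Hence the minimizers converge. ∎

Two kinds of blocks with a single control $x$ will be used.

*Shift.* Let $y$ be a state or a control already placed, and let $p\in\partial\varphi(\xi)$. The objective $\varphi(x-y)-\langle p,x\rangle$ places $x$ at $y+\xi$. Thus the displacement of $y$ can be copied to any position.

*Generation.* A vector $u$ is said to be *generated* by $v_1,\dots,v_k$ $(k\ge1)$ if there are increments $(u-v_i,f_i)$ of positive multiples $\varphi_i$ of the available costs such that
$$f_1+\dots+f_k=0.$$
Write $f_i=p_i'-p_i$ with $p_i\in\partial\varphi_i(\xi_i)$ and $p_i'\in\partial\varphi_i(\xi_i+u-v_i)$. Let $y_1,\dots,y_k$ be distinct vertices with displacements $v_i$. Suppose that, for the data $a$, all points $y_i+\xi_i$ are equal to one point $z$. This can always be arranged by shifts. Then
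$$\sum_i\varphi_i(x-y_i)-\Big\langle\sum_ip_i,\,x\Big\rangle$$
is minimal at $z$ for the data $a$. Since $\sum p_i'=\sum p_i$, it is minimal at $z+u$ for the data $a'$. So the new control has displacement $u$.

## 5. Sensitivity assertions

The first assertion concerns the general problem (P).

**Theorem 1.** (a) *Let $K(\varphi_e)<\infty$ for all edges. For every control $x_j$ there is a simple path $\Gamma$ from $x_j$ through controls to a state $a_i$ such that*
$$|x_j(a')-x_j(a)|\le|a_i'-a_i|\prod_{e\in\Gamma}K(\varphi_e). \tag{5.1}$$

(b) *Let $\varphi_1,\dots,\varphi_n$ be any costs on $\mathbb R^d$ and let $M<\prod_jK(\varphi_j)$. There is a problem* (P) *whose network is the path $x_1,\dots,x_n,a_1$, with these costs on its edges, such that $|x_1(a')-x_1(a)|>M\delta$ for some $a\ne a'$. Each $C_j$ can be taken to be an affine line or the whole space. For powers of the Euclidean norm the operators can be taken to be identities.*

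*In particular, for the cost $|\cdot|^\alpha$ and $\dim H\ge2$, the best constant valid for all problems* (P) *with $n$ controls is $K_\alpha^{\,n}$.*

**Proof.** (a) Call a step from a control $w$ to a vertex $w'$ along an edge $e$ *allowed* if $|u_w|\le K(\varphi_e)|u_{w'}|$. If a state can be reached from $x_j$ by allowed steps, (5.1) follows. Assume that this is not the case. Let $J$ be the set of controls which can be reached, including $x_j$. Let $u^J$ agree with the displacement on $J$ and vanish on the other controls.

Apply (2.1) for $a$ with $y=x(a)+u^J$ and for $a'$ with $y=x(a')-u^J$. Both points are admissible. Addition gives
$$\sum_e\langle f_e,g_e\rangle\le0,\qquad\text{where }f_e=p_e'-p_e,\quad g_e=r_e(u^J,0). \tag{5.2}$$
Let $h_e=r_e(x(a'),a')-r_e(x(a),a)$. If $e$ has no end in $J$, then $g_e=0$. If both ends lie in $J$, then $g_e=h_e$, and $\langle f_e,g_e\rangle\ge0$ by monotonicity.

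Let $e$ join $w\in J$ to $w'\notin J$. This step is not allowed and the operators are isometries, so
$$|h_e-g_e|=|u_{w'}|<|u_w|\cos\theta(\varphi_e)=|g_e|\cos\theta(\varphi_e).$$
Thus $h_e\neq0$, and (1.1) gives $\angle(g_e,h_e)<\pi/2-\theta(\varphi_e)$. Since $\angle(h_e,f_e)\le\theta(\varphi_e)$, it follows that $\langle f_e,g_e\rangle>0$. At least one such edge exists, because $x_j$ is joined to a state. This contradicts (5.2).

(b) Let $(h,f)$ be an increment of $\varphi_j$, with $\xi$ and $p$ as in Section 3 and with $\omega=\angle(h,f)>0$. Let $g$ be the component of $f$ orthogonal to $h$, and put
$$v=-\frac{\langle h,f\rangle}{|g|^2}\,g,\qquad u=h+v.$$
Then $u\perp f$, $|v|=|h|\cot\omega$ and $|u|=|v|/\cos\omega$.

Let a vertex $y$ have position $y_0$ for the data $a$ and displacement $v$, and let $T$ be orthogonal. Minimize
$$\varphi_j(Tx-y)-\langle p,Tx\rangle\qquad\text{subject to }Tx\in y_0+\xi+\mathbb Ru.$$
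For $a$ the solution is $Tx=y_0+\xi$. For $a'$ it is $Tx=y_0+\xi+u$, because $f\perp u$. So $x$ has displacement $T^{-1}u$, and the length has been multiplied by $1/\cos\omega$. This factor can be chosen to approach $K(\varphi_j)$. If $K(\varphi_j)=1$, use a shift for $Tx$ instead.

Place $x_n,\dots,x_1$ in this way. Scaling the increment adjusts the length of $v$. The choice of $T$ gives the new displacement the direction required at the next step. For Euclidean costs the increment can be rotated instead. Lemma 2 now yields (b).

For the last assertion, note that $\Gamma$ has at most $n$ edges, and that the planar example can be placed in a plane of $H$. ∎

Next, location problems on trees are treated. Write $\theta=\theta_\alpha$ and
$$c=\cos2\theta=\frac{8\alpha-8-\alpha^2}{\alpha^2},\qquad s=\sin2\theta=\frac{4|\alpha-2|\sqrt{\alpha-1}}{\alpha^2}.$$
For $R,S>0$ define
$$R\oplus S=\min\Big\{\rho\ge\max\{R,S\}:\ \arccos\frac R\rho+\arccos\frac S\rho\ge2\theta\Big\}.$$
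This operation is symmetric, continuous and non-decreasing, and $R\oplus R=K_\alpha R$. For $R\ge S$,
$$R\oplus S=\begin{cases}R&\text{if }S\le cR,\\[2pt] s^{-1}\sqrt{R^2+S^2-2cRS}&\text{if }S>cR.\end{cases} \tag{5.3}$$
The second line follows from the identity $\cos^2\beta+\cos^2\beta'-2\cos\beta\cos\beta'\cos(\beta+\beta')=\sin^2(\beta+\beta')$.

Let $\mathcal T$ be a rooted tree on the controls. Beginning at the leaves, put $R_w=R\oplus S$, where $R\ge S$ are the two largest entries of the list
$$1,\quad 1,\quad R_{w'}\ \ (w'\text{ a child of }w). \tag{5.4}$$

**Theorem 2.** *Let $\dim H\ge2$ and let $o$ be the root of $\mathcal T$. In every problem $(\mathrm L_\alpha)$ whose interaction graph is contained in $\mathcal T$,*
$$|u_o|\le R_o\,\delta .$$
*No smaller constant is valid for all weights and all finite families of states.*

**Proof.** *Step 1.* Let $\sum_{i=1}^kB_i(z-z_i)=0$ with $k\ge1$ and $B_i\in\mathcal A$. Let $|z_1|\le R$, and $|z_i|\le S\le R$ for $i\ge2$. It is claimed that $|z|\le R\oplus S$.

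This is clear for $k=1$. Let $k\ge2$ and assume $\rho=|z|>R\oplus S$. The angles $\beta=\arccos(R/\rho)$ and $\beta'=\arccos(S/\rho)$ satisfy $\beta+\beta'>2\theta$ and $\beta'>\theta$. For $f_i=B_i(z-z_i)$, inequality (1.1) and Lemma 1 give
$$\angle(z,f_1)\le\tfrac\pi2-\beta+\theta,\qquad\angle(z,f_i)\le\tfrac\pi2-\beta'+\theta<\tfrac\pi2\quad(i\ge2).$$
The second bound describes a convex cone, so it also holds for $-f_1=\sum_{i\ge2}f_i$. Hence
$$\pi=\angle(z,f_1)+\angle(z,-f_1)\le\pi-\beta-\beta'+2\theta<\pi,$$
which is impossible.

*Step 2: the bound.* By scaling let $\delta=1$. Regard each edge to a state as leading to a separate leaf. Let $f_{ww'}=-f_{w'w}$ be the change, from $a$ to $a'$, of the gradient with respect to $w$ of the term joining $w$ and $w'$. For a positive weight, Lemma 1 gives $f_{ww'}=A_{ww'}(u_w-u_{w'})$ with $A_{ww'}\in\mathcal A$. Optimality gives $\sum_{w'}f_{ww'}=0$ at every control $w$.

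Let $F_w$ be the sum of $f_{ww'}$ over the children of $w$, including the states. It is shown by induction that
$$F_w=M_w(u_w-z_w)\qquad\text{with }M_w\in\mathcal A\cup\{0\},\ |z_w|\le R_w. \tag{5.5}$$
If the child $w'$ is a state, put $B_{w'}=A_{ww'}$ and $z_{w'}=u_{w'}$. If it is a control, optimality at $w'$ gives $f_{ww'}=F_{w'}$. This vector vanishes if $M_{w'}=0$ or if the edge has weight zero, and then $B_{w'}=0$ is taken. Otherwise
$$u_w-z_{w'}=\big(A_{ww'}^{-1}+M_{w'}^{-1}\big)f_{ww'},$$
and $B_{w'}=(A_{ww'}^{-1}+M_{w'}^{-1})^{-1}\in\mathcal A$ is taken. In all cases $f_{ww'}=B_{w'}(u_w-z_{w'})$.

Put $M_w=\sum B_{w'}$. Put $z_w=M_w^{-1}\sum B_{w'}z_{w'}$ if $M_w\neq0$, and $z_w=0$ otherwise. Step 1 gives (5.5). At the root $F_o=0$, and $M_o\ne0$ because $o$ is joined to a state. Hence $u_o=z_o$.

*Step 3: sharpness.* It suffices to work in a plane, since the solution of $(\mathrm L_\alpha)$ lies in the span of the states. It is claimed that every $u$ with $0<|u|<R_w$ is the displacement of $w$ in some cascade on the subtree of $w$, with linear terms and with $\delta\le1$. The numbering of the controls is irrelevant because the cost is even. Such cascades can be translated, rotated and scaled, so only real $u=\rho$ close to $R_w$ need be produced.

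Each of the two largest entries $R,S$ of (5.4) is represented by a child, to which the induction hypothesis applies, or by a new state. If $R_w=R$, a shift suffices. Otherwise let $R<\rho<R\oplus S$. Choose $R'<R$ and $S'<S$ such that $\beta=\arccos(R'/\rho)$ and $\beta'=\arccos(S'/\rho)$ satisfy $\beta+\beta'<2\theta$. Give the two representatives the displacements $v_1=R'e^{\mathrm i\beta}$ and $v_2=S'e^{-\mathrm i\beta'}$. The vectors
$$\rho-v_1=-\mathrm i\rho\sin\beta\;e^{\mathrm i\beta},\qquad v_2-\rho=-\mathrm i\rho\sin\beta'\;e^{-\mathrm i\beta'}$$
enclose the angle $\beta+\beta'$. Let $f$ bisect this angle. By Lemma 1(c), $(\rho-v_1,f)$ and $(\rho-v_2,-f)$ are increments of positive multiples of the cost. So $\rho$ is generated by $v_1$ and $v_2$.

The two partial cascades use separate states and can be translated independently. Therefore no extra shifts are needed. Each unused control is joined only to a fixed state of its own. This proves the claim, and Lemmas 2 and 3 turn the cascade into a problem $(\mathrm L_\alpha)$. ∎

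Let $\tau_n$ be the largest value of $R_o$ over all rooted trees with $n$ vertices. Put $\rho_0=1$ and $\rho_{n+1}=\rho_n\oplus1$. Thus $\rho_n$ is the constant at the end of a path with $n$ vertices.

**Theorem 3.** *Let $\alpha_\pm=4\pm2\sqrt2$.*

(a) *If $\alpha_-\le\alpha\le\alpha_+$, then $\tau_n\le(n+1)^{\log_2K_\alpha}$, with equality whenever $n+1$ is a power of $2$.*

(b) *If $1<\alpha\le\alpha_-$ or $\alpha\ge\alpha_+$, then $\tau_n=\rho_n$. For $\alpha=\alpha_\pm$ this equals $\sqrt{n+1}$. For the other exponents in this range, $s<1$ and $s^n\tau_n$ has a finite positive limit.*

(c) *The constants for all vertices of all paths are bounded if and only if $\alpha_-<\alpha<\alpha_+$. Their supremum is then $K_\alpha/c$.*

**Proof.** The condition $\alpha_-\le\alpha\le\alpha_+$ means $c\ge0$, that is, $\theta\le\pi/4$. For $\alpha=2$ all constants equal $1$, so let $\alpha\ne2$. Let $n_w$ be the number of controls in the subtree of $w$.

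(a) Put $q=1/\log_2K_\alpha$. Then $q\ge2$ and $\cos^q\theta=1/2$. It suffices to prove
$$(R\oplus S)^q\le R^q+S^q. \tag{5.6}$$
Indeed, induction then gives $R_w^q\le n_w+1$, while the complete binary tree with $2^k-1$ vertices has $R_o=K_\alpha^k$.

Let $R\ge S$ and $\rho=R\oplus S>R$, the other case being trivial. Then $R=\rho\cos(\theta-\psi)$ and $S=\rho\cos(\theta+\psi)$ with $0\le\psi<\theta$. So it has to be shown that
$$F(\psi)=\cos^q(\theta-\psi)+\cos^q(\theta+\psi)\ge1 .$$
Clearly $F(0)=1$ and $F(\theta)\ge1$. With $t=\tan\psi$ and $\nu=\tan\theta\le1$, the derivative $F'(\psi)$ has the sign of
$$D(t)=(q-1)\log\frac{1+\nu t}{1-\nu t}-\log\frac{\nu+t}{\nu-t}.$$
Here $D(0)=0$, and $D'(t)$ has the sign of $(q-1)\nu^2-1-(q-1-\nu^2)t^2$, which is non-increasing in $t$. So $D$ cannot pass from negative to positive values. Hence $F$ takes its minimum over $[0,\theta]$ at an endpoint, and (5.6) follows.

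(b) Now $c\le0$. By (5.3), $R\oplus S=N(R,S)$ for all $R,S>0$, where $N(R,S)=s^{-1}(R^2+S^2+2|c|RS)^{1/2}$ is a norm on $\mathbb R^2$. First,
$$(R\oplus T)\oplus S\le(R\oplus S)\oplus T\qquad\text{for }S\ge T. \tag{5.7}$$
To see this, put $A=R\oplus S$ and $B=R\oplus T$. Then
$$A^2-B^2\ge S^2-T^2+2|c|R(S-T)/s^2$$
and
$$BS-AT=N(RS,ST)-N(RT,ST)\le R(S-T)/s.$$
As $s\le1$, these give $B^2+S^2+2|c|BS\le A^2+T^2+2|c|AT$, which is (5.7).

For $k=0$ one has $\rho_k\oplus\rho_l=\rho_{k+l+1}$. For $k\ge1$, induction on $k$ and (5.7) give
$$\rho_k\oplus\rho_l=(\rho_{k-1}\oplus1)\oplus\rho_l\le(\rho_{k-1}\oplus\rho_l)\oplus1\le\rho_{k+l+1}.$$
Therefore $R_w\le\rho_{n_w}$ in every tree, and $\tau_n=\rho_n$. If $c=0$, then $\rho_{n+1}^2=\rho_n^2+1$. If $c<0$, then $s<1$ and $\rho_n\le s\rho_{n+1}\le\rho_n+1$. So $s^n\rho_n$ increases to a finite limit.

(c) A vertex of a path with $k$ and $l$ vertices on its two sides has the constant $\rho_k\oplus\rho_l$. For $c\le0$ these numbers are unbounded by (b). For $c>0$ one has $c^{-1}\oplus1=c^{-1}$, and $R\oplus1>R$ for $1\le R<c^{-1}$. Hence $\rho_n$ increases to $c^{-1}$, and the supremum is $c^{-1}\oplus c^{-1}=K_\alpha/c$. ∎

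**Remark 1.** The constants in Theorems 2 and 3 are unchanged if $\alpha$ is replaced by $\alpha/(\alpha-1)$, the exponent of the dual problem in [14]. In particular, $\alpha_-$ and $\alpha_+$ are conjugate exponents.

The next theorem shows that the polynomial bound is lost for every $\alpha\ne2$ when cycles are admitted. Even for bounded data there is then no modulus of continuity independent of $n$.

**Theorem 4.** *Let $H=\mathbb R^2$, $\alpha>1$ and $\alpha\ne2$. There are $M,\eta>0$ and $\sigma>1$ with the following property. For every $n$ there is a problem $(\mathrm L_\alpha)$ with $n$ controls and an outerplanar interaction graph, and there are data $a,a'$ in the unit disc which differ only in the first state, such that*
$$|a_1'-a_1|\le M\sigma^{-n}\qquad\text{and}\qquad\max_j|x_j(a')-x_j(a)|\ge\eta .$$

**Proof.** Choose an integer $N$ with $\psi=\pi/N<\theta_\alpha$. Put $\zeta=e^{\mathrm i\psi}/(2\cos\psi)$ and $u_k=1-\zeta^k$. Since $\zeta+\bar\zeta=1$,
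$$u_k-u_{k-1}=\zeta^{k-1}\bar\zeta,\qquad u_k-1=-\zeta^{k-1}\zeta .$$
These vectors make the angle $\psi$ with $\zeta^{k-1}$ and $-\zeta^{k-1}$, respectively. By Lemma 1(c), $u_k$ is generated by $u_{k-1}$ and $1$. Moreover, $u_0=0$ and $u_N=1+(2\cos\psi)^{-N}>1$.

Take a state $a_1$ with displacement $1$. Place controls $y_1,\dots,y_N$ with displacements $u_1,\dots,u_N$. Join $y_1$ to $a_1$ and to a fixed state. For $k\ge2$ join $y_k$ to $a_1$ and to a shift of $y_{k-1}$. The $N_0=2N-1$ controls form a path. Lemmas 2 and 3 give a problem $Q$ of type $(\mathrm L_\alpha)$ in which only $a_1$ moves, by $1$, while $y_N$ moves by some distance $g>1$. Let all states of $Q$ and $y_N$ lie, for both data vectors, within distance $D$ of the first position of $a_1$.

Form a cascade whose blocks are $k$ similar copies of $Q$, with ratios $1,g,\dots,g^{k-1}$. Each copy after the first is positioned so that its moving state coincides, for both data vectors, with the control $y_N$ of the preceding copy. That control then replaces the state. The interaction graph consists of subgraphs of fans, joined in a chain at single vertices, so it is outerplanar.

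All states lie in a disc of radius $Dg^k/(g-1)$, and the last control moves by $g^k$. Lemma 2 gives a problem $(\mathrm L_\alpha)$ with the same states in which it moves by at least $g^k/2$. After the disc is mapped onto the unit disc, the first state moves by $(g-1)g^{-k}/D$ and the last control by at least $(g-1)/(2D)$.

For $n\ge N_0$ take $k=\lfloor n/N_0\rfloor$ and $\sigma=g^{1/N_0}$, and join the remaining controls to a fixed state. For the finitely many $n<N_0$, join all controls to one moving state and adjust $M$ and $\eta$. ∎

Finally, arbitrary gauges are considered. Let $\mathcal F$ be a non-empty family of costs on $\mathbb R^d$, possibly with different exponents. Let $L_n(\mathcal F)\in[1,\infty]$ be the supremum of $\max_j|x_j(a')-x_j(a)|/\delta$ over all $a\neq a'$ and all problems (L) with at most $n$ controls and with costs from $\mathcal F$. The family is called *separable* if there is a basis $e_1,\dots,e_d$ such that
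$$\varphi\Big(\sum_kt_ke_k\Big)=\sum_k\varphi(t_ke_k)\qquad\text{for all }\varphi\in\mathcal F\text{ and }t\in\mathbb R^d.$$

**Theorem 5.** (a) *If $\mathcal F$ is separable, then $\sup_nL_n(\mathcal F)<\infty$. More precisely, in the norm $\|\sum t_ke_k\|=\max_k|t_k|$ no control moves farther than the largest displacement of a state.*

(b) *If $\mathcal F$ is not separable, there is $\sigma>1$ with $L_n(\mathcal F)\ge\sigma^n/2$ for all $n$.*

**Proof.** (a) The problem splits into $d$ problems on the real line. Theorem 1(a) applies to each of them with $K=1$.

(b) Use induction on $d$. For $d=1$ every family is separable. Let $V$ consist of the standard unit vectors and their negatives. Let $D$ consist of $V$ and all vectors obtainable from it by finitely many generations with costs from $\mathcal F$.

The set $D$ is convex. Indeed, if $u$ lies strictly between $v_1$ and $v_2$, then $u-v_1=h$ and $u-v_2=-th$ with $t>0$. For any increment $(h,f)$, the pairs $(h,f)$ and $(-th,-f)$ show that $u$ is generated by $v_1,v_2$. In particular, $0$ is an interior point of $D$.

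*Case 1: $D=\mathbb R^d$.* A finite sequence of shifts and generations, with $N_0$ controls say, leads from vertices with the displacements $V$ to vertices with the displacements $2V$. Generation is invariant under positive scaling, so another $N_0$ controls lead from $2V$ to $4V$, and so on. By Lemmas 2 and 3, $L_{kN_0}(\mathcal F)\ge2^k$. The assertion holds with $\sigma=2^{1/N_0}$.

*Case 2: $D\ne\mathbb R^d$.* Let $z\neq0$ be a boundary point of $D$ nearest to $0$. The open ball $B$ of radius $|z|$ about $0$ lies in $D$.

Take finitely many increments $(h_i,f_i)$ of positive multiples of costs from $\mathcal F$, all with $\langle z,h_i\rangle>0$. For a small $t>0$ all points $z-th_i$ lie in $B$. Hence there is $u\notin D$ near $z$ such that all $v_i=u-th_i$ lie in $B$. The vector $u$ is not generated by the $v_i$, so $\sum f_i\ne0$.

The set of all such non-empty sums is convex and does not contain $0$. By separation there is $e\ne0$ such that, for every $\varphi\in\mathcal F$,
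$$\langle p'-p,e\rangle\ge0\qquad\text{if }p\in\partial\varphi(\xi),\ p'\in\partial\varphi(\xi'),\ \langle z,\xi'-\xi\rangle>0. \tag{5.8}$$
Moreover, $\langle z,e\rangle>0$. Otherwise (5.8) would apply to $\xi'=\xi-e+\varepsilon z$. The subdifferential is locally bounded and has a closed graph. So $\varepsilon\downarrow0$ would give $p'\in\partial\varphi(\xi-e)$ with $\langle p'-p,-e\rangle\le0$, contrary to strict convexity.

Let $Z=z^\perp$, and put $g_y(t)=\varphi(y+te)$ for $y\in Z$. By (5.8), $g_y'(t)\le g_{\bar y}'(\bar t)$ for all $y,\bar y\in Z$ and $t<\bar t$, whenever these derivatives exist. Let $\bar t\downarrow t$, and then exchange $y$ and $\bar y$. It follows that the convex functions $g_y$ and $g_0$ have the same derivative outside a countable set. Therefore
$$\varphi(y+te)=\varphi(y)+\varphi(te)\qquad(\varphi\in\mathcal F,\ y\in Z,\ t\in\mathbb R). \tag{5.9}$$

The family $\mathcal F|_Z$ of restrictions is not separable, since otherwise $\mathcal F$ would be separable by (5.9). Again by (5.9), a problem (L) with states in $Z$ has its solution in $Z$. So $L_n(\mathcal F)\ge L_n(\mathcal F|_Z)$, and the induction hypothesis applies. ∎

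**Remark 2.** For a single strictly convex norm, Theorem 5 says that the problems (L) with cost $\|\cdot\|^\alpha$, $\alpha>1$, have a common Lipschitz constant if and only if $(\mathbb R^d,\|\cdot\|)$ is isometric to $\ell_\alpha^d$.

## 6. Conclusions and summary

The dependence of the optimal controls on the states was investigated for strictly convex powers of gauges, uniformly in the weights. The following results were obtained:

1. In problem (P), an error is multiplied by at most $K(\varphi)$ per edge along a path, and these factors are best possible. For $|\cdot|^\alpha$ in dimension at least two, the exact constant for $n$ controls is $\big(\alpha/(2\sqrt{\alpha-1})\big)^n$.

2. For problem $(\mathrm L_\alpha)$ in dimension at least two, the exact constant on every tree is given by (5.3) and (5.4). Its worst-case growth changes from polynomial to exponential at $\alpha=4\pm2\sqrt2$.

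3. For problem (L) in $\mathbb R^d$ with arbitrary interaction graphs, the best constant is bounded in $n$ for separable families of costs and grows at least exponentially for all others.

These are worst-case statements, and the extremal problems may use weights of very different sizes. The exact exponential rate for $(\mathrm L_\alpha)$ on arbitrary graphs has not been determined here. For $\alpha\ne2$ and dimension at least two it is greater than $1$ and at most $K_\alpha$.

## References

[1] Anderson, W. N. and R. J. Duffin: *Series and parallel addition of matrices.* J. Math. Anal. Appl. 26 (1969), 576 – 594.

[2] Bereg, S., Bhattacharya, B., Kirkpatrick, D. and M. Segal: *Competitive algorithms for maintaining a mobile center.* Mobile Networks and Applications 11 (2006), 177 – 186.

[3] Durocher, S. and D. Kirkpatrick: *The projection median of a set of points.* Comput. Geom. 42 (2009), 364 – 375.

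[4] Ekeland, I. and R. Temam: *Convex Analysis and Variational Problems.* Amsterdam: North-Holland 1976.

[5] Epstein, H.: *Synthesis of passive RC networks with gains greater than unity.* Proc. IRE 39 (1951), 833 – 835.

[6] Gustafson, K.: *The angle of an operator and positive operator products.* Bull. Amer. Math. Soc. 74 (1968), 488 – 492.

[7] Hai, N. H., Long, V. S. T., Nam, N. M. and N. D. Yen: *Stability analysis of generalized multi-source Weber problems.* Preprint arXiv:2609.16703 (2026).

[8] Holopainen, I. and P. M. Soardi: *p-harmonic functions on graphs and manifolds.* Manuscripta Math. 94 (1997), 95 – 110.

[9] Kovalev, L. V.: *Quasiconformal geometry of monotone mappings.* J. London Math. Soc. 75 (2007), 391 – 408.

[10] Long, V. S. T., Nam, N. M., Tai, T. H. and C. Tammer: *The existence and stability of generalized multi-source Weber problems.* Preprint arXiv:2607.27900 (2026).

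[11] Manfredi, J. J., Oberman, A. M. and A. P. Sviridov: *Nonlinear elliptic partial differential equations and p-harmonic functions on graphs.* Differential Integral Equations 28 (2015), 79 – 102.

[12] Rockafellar, R. T.: *Convex Analysis.* Princeton: Univ. Press 1970.

[13] Sheffield, S. and C. K. Smart: *Vector-valued optimal Lipschitz extensions.* Comm. Pure Appl. Math. 65 (2012), 128 – 154.

[14] Wanka, G. and U. Krallert: *Duality for optimal control-approximation problems with gauges.* Z. Anal. Anw. 18 (1999), 491 – 504.
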